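\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\T}{\mathbb T}\newcommand{\D}{\mathbb D}\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}\newcommand{\cV}{\mathcal V}
\newcommand{\di}{\mathrm d}\newcommand{\vol}{\mathrm{vol}}
\newcommand{\bt}{\boldsymbol\theta}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Generalized Gibbs ensemble of the Ablowitz--Ladik lattice with singular
potentials: a threshold at $\beta=1/2$ and Dyson's singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
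We study the periodic defocusing Ablowitz--Ladik lattice in the Generalized Gibbs
ensemble with parameter $\beta>0$ and a potential $V$ evaluated on its $2N\times2N$
Lax matrix. For continuous $V$ the density of states is known to be
$\partial_\beta(\beta\mu^\beta_{HT})$, where $\mu^\beta_{HT}$ is the equilibrium
measure of the Circular $\beta$-ensemble at high temperature. That ensemble exists
exactly when $e^{-2V}$ is integrable. For Borel potentials bounded from above, we
prove that the relation holds on this whole class if and only if $\beta>1/2$. When
$\beta\le1/2$ it still holds if $e^{-2V}\in L^p$ for some $p>1$, but at $p=1$ every
probability measure on the circle occurs as a density of states. We also solve the
case $V=a\ln|z-1|$, $a>0$, in terms of hypergeometric functions. For
$1/2\le a<\min(1,\beta+1/2)$ the lattice ensemble exists although the Circular one
does not, and its density of states has Dyson's singularity. The proofs rest on an
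exact formula for the law of the spectrum, which we estimate using Thomae's formula.
\end{abstract}

\section{Introduction}

The defocusing Ablowitz--Ladik (AL) lattice \cite{AL} is the integrable discretization
\begin{equation}
i\dot\alpha_j=-(\alpha_{j+1}+\alpha_{j-1}-2\alpha_j)+|\alpha_j|^2(\alpha_{j-1}+\alpha_{j+1})
\end{equation}
of the cubic nonlinear Schr\"odinger equation. We take sequences of period $N\ge2$
with values in the open unit disc $\D$, and we set
\[
\rho_j=\sqrt{1-|\alpha_j|^2},\qquad \eps=\prod_{j=1}^N\rho_j,\qquad L=-\ln\eps,\qquad
\di\vol=\prod_{j=1}^N\frac{\di^2\alpha_j}{\rho_j^2},
\]
where $\di^2\alpha$ is Lebesgue measure. The flow preserves $\eps$ and $\di\vol$.

\paragraph{The Lax matrix.}
Index the coordinates of $\C^{2N}$ modulo $2N$, and let
$\Xi_j=\left(\begin{smallmatrix}\bar\alpha_j&\rho_j\\ \rho_j&-\alpha_j\end{smallmatrix}\right)$
act on the coordinates $j$ and $j+1$. The Lax matrix of Nenciu and Simon
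\cite{Nenciu,Simon}, in the form used in \cite{GM}, is the unitary $2N\times2N$ matrix
\[
\cE=(\Xi_1\oplus\Xi_3\oplus\dots\oplus\Xi_{2N-1})(\Xi_2\oplus\Xi_4\oplus\dots\oplus\Xi_{2N}).
\]
Its eigenvalues are conserved. They are the endpoints of the spectral bands of the
periodic CMV operator. We identify the unit circle with $\T=\R/2\pi\Z$ through
$z=e^{i\theta}$, and write $\mu_N$ for the empirical measure of the $2N$ eigenvalues.

\paragraph{Generalized Gibbs ensemble.}
For $\beta>0$ and a Borel function $V:\T\to\R$, this is the invariant probability measure
\begin{equation}\label{GGE}
\di\mathbb P_N=\frac1{Z_N(V,\beta)}\,\eps^{2\beta}e^{-\Tr V(\cE)}\,\di\vol ,
\end{equation}
defined whenever the normalizing constant is finite. The \emph{density of states}
$\mu^\beta_{AL}$ is the non-random weak limit in probability of $\mu_N$, and the
\emph{free energy} is $F_{AL}=-\lim N^{-1}\ln Z_N$, when these limits exist.

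Spohn \cite{SpohnToda} found that the Generalized Gibbs ensembles of the Toda chain
are governed by a log-gas at high temperature; see also \cite{GuM}. For the AL lattice
the log-gas is the Circular $\beta$-ensemble \cite{KN,HL}, with density proportional to
\begin{equation}\label{CBE}
\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^{2\beta/N}\prod_{j=1}^Ne^{-2V(\theta_j)} .
\end{equation}
Let $\mu^\beta_{HT}$ be its equilibrium measure. Grava and Mazzuca \cite{GM} proved that
\begin{equation}\label{relation}
\mu^\beta_{AL}=\partial_\beta\big(\beta\mu^\beta_{HT}\big)
\end{equation}
for polynomial potentials, and Spohn \cite{SpohnAL} derived this relation
independently. Mazzuca and Memin extended it to continuous potentials \cite{MM}, and
studied the fluctuations in \cite{MM2}. To our knowledge, \cite{MM} gives the largest
class for which \eqref{relation} is known.

These proofs compare $\cE$ with other matrices through perturbations of small rank.
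Such a perturbation hardly changes $N^{-1}\Tr V(\cE)$ if $V$ is continuous, but gives no
control if $V$ is unbounded or merely measurable. The ensemble \eqref{CBE}, on the
other hand, exists as soon as $e^{-2V}$ is integrable. Here we determine how singular
an attractive potential can be before \eqref{relation} fails.

For this we work directly with the law of the periodic spectrum. The closest work in
method is that of Grava, Guionnet, Kozlowski and Little \cite{GGKL}, who obtain large
deviations for the periodic Toda chain from the exact density of its spectrum. The
coordinates we use go back to Flaschka and McLaughlin \cite{FM}, and the study of Gibbs
measures in action-angle variables to McKean and Vaninsky \cite{MV}.

\section{Statement of the results}

Let $m$ be the uniform probability measure on $\T$. Densities and $L^p$ norms refer to
$m$, and we use the same letter for a measure and its density. Put $w=e^{-2V}$ and
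\[
U\mu(z)=\int\ln|z-e^{i\phi}|\,\mu(\di\phi),\qquad E(\mu)=-\int U\mu\,\di\mu,\qquad
K(\mu|w)=\int\ln\frac{\mu}{w}\,\di\mu ,
\]
with $K=+\infty$ if $\mu$ has no density. For $w\in L^1$, the measure $\mu^\beta_{HT}$ is
the unique minimizer of
\begin{equation}\label{functional}
\mathcal F(\mu)=K(\mu|w)+\beta E(\mu)
\end{equation}
on the set $\mathcal M(\T)$ of probability measures, and $F_{HT}$ denotes the minimum.
Up to an additive constant, $\mathcal F$ is the functional of \cite{HL,GM}.

\begin{theorem}[First main theorem]\label{thm1}
Let $\beta>0$ and let $V:\T\to\R$ be a Borel function that is bounded from above or,
more generally, satisfies $e^{sV}\in L^1$ for some $s>0$. Assume that
\[
\text{\rm(i)}\ \ e^{-2V}\in L^p\text{ for some }p>1,\qquad\text{or}\qquad
\text{\rm(ii)}\ \ e^{-2V}\in L^1\text{ and }\beta>1/2 .
\]
Then $Z_N<\infty$ for large $N$, the density of states and the free energy exist, and
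\[
\mu^\beta_{AL}=\partial_\beta(\beta\mu^\beta_{HT}),\qquad
F_{AL}=\partial_\beta(\beta F_{HT})+\ln(\beta/\pi).
\]
The first derivative exists in $L^1$, so $\mu^\beta_{AL}$ is absolutely continuous.
\end{theorem}

Whenever $e^{-2V}\in L^1$, the right-hand side of \eqref{relation} is a probability
density for every $\beta>0$ (Proposition~\ref{prop:var}). Nevertheless the restriction
on $\beta$ in (ii) cannot be relaxed.

\begin{theorem}[Second main theorem]\label{thm2}
Let $\nu\in\mathcal M(\T)$ and $\eta>0$. There is a Borel potential $V\le0$ with
$\|e^{-2V}-1\|_{L^1}<\eta$ such that, for every $0<\beta\le1/2$, one has $Z_N<\infty$
for all $N\ge2$ and
\[
\mu^\beta_{AL}=\nu,\qquad F_{AL}=-\infty .
\]
If $\nu$ is a point mass, $V$ can be taken smooth away from that point. One can also
choose $V$ so that the density of states does not exist.
\end{theorem}

Thus, among potentials bounded from above, \eqref{relation} holds for all those for
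which both ensembles exist if and only if $\beta>1/2$.

\begin{remark}
Heuristically, the value $1/2$ arises as follows. As $\eps\to0$ the eigenvalues merge
in pairs, and since $\det\cE=1$ the $N$ pairs have only $N-1$ degrees of freedom. Give
$e^{-V}$ peaks of width $\delta$ and height $\delta^{-1/2}$ at $N$ points obeying this
constraint. Putting one pair on each peak gains a factor $\delta^{-N}$. It costs
$\delta^{N-1}$ for the positions, and about $\delta^{2\beta}$ to make $\eps\lesssim\delta$.
\end{remark}

Our last result concerns a Fisher--Hartwig potential, for which the weight in
\eqref{GGE} is $|\det(1-\cE)|^{-a}$. It describes the lattice beyond the range $a<1/2$
in which \eqref{CBE} exists. We write $\psi=\Gamma'/\Gamma$.

\begin{theorem}[Third main theorem]\label{thm3}
Let $V=a\ln|z-1|$ with $a>0$, and let $\beta>0$. Then $Z_N<\infty$ for all large $N$ if
and only if $a<\min(1,\beta+1/2)$. In that case set
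\[
a_*=\min(a,1/2),\qquad\beta_*=\beta-a+a_*,\qquad v(z)={}_2F_1(a_*,\beta_*;\beta+1-a;z).
\]
The density of states and the free energy exist, and
\[
\mu^\beta_{AL}(\di\theta)=\Big(\frac1{2\pi}+\frac1\pi\,\partial_\beta\Re\frac{zv'(z)}{v(z)}\Big)\di\theta,
\qquad
F_{AL}=-\ln\frac{\pi\,\Gamma(\beta_*)\,\Gamma(\beta_*+1-2a_*)}{\Gamma(\beta+1-a)^2}.
\]
If moreover $a\ge1/2$, then
\begin{equation}\label{dyson}
\frac{\di\mu^\beta_{AL}}{\di\theta}\sim\frac{\psi'(\beta-a+1/2)}{|\theta|\,\big|\ln|\theta|\big|^3},
\qquad\theta\to0 .
\end{equation}
\end{theorem}

\begin{remark}
There is a phase transition at $a=1/2$, where $\partial_a^2F_{AL}$ jumps. Past this
point the effective exponent stays at $1/2$, and the excess is subtracted from $\beta$.
This resembles Manning's counterion condensation \cite{Manning}. The singularity
\eqref{dyson} is the one Dyson found in a disordered chain \cite{Dyson}; here it holds
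throughout a phase. Hypergeometric densities of this kind are known for the Jacobi
ensemble at high temperature \cite{FoM,TT}. For $a<1/2$, the Gamma quotient matches
the normalization of the deformed Verblunsky coefficients of \cite{BNR}.
\end{remark}

\begin{remark}
The papers \cite{SpohnAL,MM} use an $N\times N$ Lax matrix. The two conventions are
equivalent for continuous potentials; for singular ones we treat only that of \cite{GM}.
We do not know whether the condition $e^{sV}\in L^1$ on the repulsive part of $V$ can
be removed from Theorem~\ref{thm1}.
\end{remark}

Section~\ref{sec:HT} characterizes $\partial_\beta(\beta\mu^\beta_{HT})$ by a variational
problem, and Section~\ref{sec:law} describes the law of the spectrum. The three theorems
are proved in Sections~\ref{sec:p1}--\ref{sec:p3}. Two computations are left to the appendices.

\section{Circular $\beta$-ensemble at high temperature with a singular weight}\label{sec:HT}

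The operator $U$ multiplies the $k$-th Fourier coefficient by $-1/(2|k|)$ and
annihilates constants. In particular $E(\sigma)\ge0$ for signed measures of finite energy.

\begin{lemma}
If $w\in L^1$, then \eqref{functional} has a unique minimizer, and
$n_\beta=\beta\mu^\beta_{HT}$ satisfies, for a constant $\lambda_\beta$,
\begin{equation}\label{EL}
n_\beta=w\,e^{\lambda_\beta+2Un_\beta}\ \text{ a.e.},\qquad\int n_\beta\,\di m=\beta,\qquad
E(n_\beta)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
The functional is lower semicontinuous and strictly convex. It is finite at the
normalized restriction of $m$ to any set of positive measure on which $V$ is bounded.
So there is a unique minimizer $\mu$. It is positive a.e.: otherwise, mixing in a
fraction $s$ of such a restriction carried by $\{\mu=0\}$ would change $\mathcal F$ by
$s\ln s+O(s)<0$. The variations $(1+s\varphi)\mu$, with $\varphi$ bounded and
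$\int\varphi\,\di\mu=0$, then give \eqref{EL}.
\end{proof}

For $(\ell,\nu)\in\mathcal X=[0,\infty)\times\mathcal M(\T)$ put $\gamma=\ell+U\nu$. This
function plays the role of a Lyapunov exponent. Call the pair \emph{admissible} if
$\gamma\ge0$ in $\D$, which is a closed condition. It implies $0\le\gamma\le\ell+\ln2$
everywhere on $\T$, by upper semicontinuity. Conversely, by the Poisson formula, it
follows from $\gamma\ge0$ a.e.\ on $\T$. Define
\begin{equation}\label{Psi}
\Psi_V(\ell,\nu)=\ln(2\pi e)-2\beta\ell+\int\ln\gamma\,\di\nu-K(\nu|w)
\end{equation}
for admissible pairs, and $\Psi_V=-\infty$ otherwise. Let $S(V)=\sup\Psi_V$. The definition
also makes sense for $w=|1-z|^{-2a}$ with any $a>0$, because $\ln|1-z|$ is
$\nu$-integrable when the pair is admissible.

The continuous functions
\begin{equation}\label{gdelta}
\gamma_\delta(z)=\delta+\ell+\int\ln\max(|z-e^{i\phi}|,\delta)\,\nu(\di\phi)
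\end{equation}
decrease to $\gamma$ as $\delta\downarrow0$, and relative entropy is jointly lower
semicontinuous. Hence $\Psi_V$ is upper semicontinuous in $(\ell,\nu,w)\in\mathcal X\times L^1$.
Moreover $\Psi_V\le C-\beta\ell+\ln\|w\|_1$. For $w\in L^1$ the superlevel sets of $\Psi_V$
are therefore compact, and $S$ is an upper semicontinuous function of $w\in L^1$.

Equation \eqref{dress} below is the dressing identity of \cite[Section 4]{SpohnAL}. We
need it without any regularity of $V$.

\begin{proposition}\label{prop:var}
Let $w\in L^1$ or $w=|1-z|^{-1}$, and let $(n_\beta,\lambda_\beta)$ solve \eqref{EL} for
each $\beta>0$. Then $\lambda_\beta$ and $n_\beta\in L^1$ are differentiable in $\beta$.
The pair $(\ell,\nu)=(\frac12\partial_\beta\lambda_\beta,\partial_\beta n_\beta)$ is the
unique maximizer of $\Psi_V$, and
\begin{equation}\label{dress}
\nu=2\gamma n_\beta,\qquad S(V)=\ln\pi-\lambda_\beta .
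\end{equation}
If $w\in L^1$ and $n_\beta=\beta\mu^\beta_{HT}$, then
$\lambda_\beta=\partial_\beta(\beta F_{HT})+\ln\beta$.
\end{proposition}

\begin{proof}
Take $\beta_0\le\beta<\beta'=\beta+h$ and abbreviate $n=n_\beta$, $n'=n_{\beta'}$, and so
on. Put $\sigma=n'-n$ and
\[
u=\ln(n'/n)=\lambda'-\lambda+2U\sigma\in H^{1/2}(\T).
\]
Let $\varphi=\min(\max(-u,0),1)$. Since $\hat\sigma_k=-|k|\hat u_k$ for $k\ne0$, Parseval's
identity and Douglas' formula give
\[
\int\sigma\varphi\,\di m=h\int\varphi\,\di m-\iint
\frac{(u(z)-u(z'))(\varphi(z)-\varphi(z'))}{|z-z'|^2}\,\di m\,\di m .
\]
The left-hand side is nonpositive. So is the double integral, because $\varphi$ is a
nonincreasing function of $u$. Hence $\varphi=0$, that is, $u\ge0$ and $\sigma\ge0$.

The function $\chi=\min(1,n_{\beta_0})\le n$ has a bounded potential. Therefore
\[
h=\int n(e^u-1)\,\di m\ge\int\chi u\,\di m\ge(\lambda'-\lambda)\int\chi\,\di m-Ch .
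\]
As $\lambda'-\lambda=\int u\,\di m$ and $U\sigma\le h\ln2$, we obtain
$0\le\lambda'-\lambda\le Ch$ and $0\le u\le Ch$.

Let $h\to0$ with either $\beta$ or $\beta'$ fixed. Along a subsequence,
$(\lambda'-\lambda)/h\to2\ell$ and $\sigma/h\to\nu$ weakly. Then $u/h\to2\gamma$ in $L^2$,
as one sees on the Fourier coefficients, and $u/h$ is uniformly bounded. So
$(\ell,\nu)$ is admissible and $\sigma/h\to2\gamma n$ in $L^1$, whence $\nu=2\gamma n$. Two
admissible solutions of this equation coincide, since
\[
\int2n(\gamma-\tilde\gamma)^2\di m=\int(\gamma-\tilde\gamma)\,\di(\nu-\tilde\nu)=-E(\nu-\tilde\nu)\le0 .
\]
This proves differentiability.

For any admissible pair, Tonelli's theorem gives
$\int2\gamma n\,\di m=2\beta\ell+2\int Un\,\di\nu$. Eliminating $w$ from \eqref{Psi} by
\eqref{EL}, we find, when $\nu$ has a density,
\[
\Psi_V(\ell,\nu)=\ln\pi-\lambda-\int\Big(\nu\ln\frac{\nu}{2\gamma n}-\nu+2\gamma n\Big)\di m .
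\]
The integrand is nonnegative and vanishes only where $\nu=2\gamma n$. This identifies the
maximum and the maximizer.

Finally let $G(\beta)=\beta F_{HT}+\beta\ln\beta-\beta=\int(n\ln(n/w)-n)\di m+E(n)$. For all
$\beta,\beta'>0$, equation \eqref{EL} gives
\[
G(\beta')-G(\beta)-\lambda_\beta(\beta'-\beta)=\int\Big(n'\ln\frac{n'}n-n'+n\Big)\di m+E(n'-n)\ge0 .
\]
Since $\lambda_\beta$ is continuous, $G'=\lambda_\beta$.
\end{proof}

\section{The law of the spectrum of the Lax matrix}\label{sec:law}

Let
\[
A_j(z)=\frac1{\rho_j}\begin{pmatrix}z&-\bar\alpha_j\\-\alpha_jz&1\end{pmatrix},\quad
T=A_N\cdots A_1,\quad P=\eps\Tr T,\quad\Delta(\theta)=e^{-iN\theta/2}\Tr T(e^{i\theta}).
\]
Then $P(z)=z^N+\sum_{k=1}^{N-1}p_kz^k+1$ with $p_{N-k}=\bar p_k$, and the discriminant
$\Delta$ is real. Floquet theory \cite[Section 11.2]{Simon}, applied with period $2N$, gives
\begin{equation}\label{char}
y^2:=\det(z-\cE)=P(z)^2-4\eps^2z^N=\eps^2z^N(\Delta^2-4).
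\end{equation}

The discriminant lies in the $N$-dimensional real vector space $\cV$ of functions
\[
e^{-iN\theta/2}\Big(c_0(1+z^N)+\sum_{k=1}^{N-1}c_kz^k\Big),\qquad c_0\in\R,\quad c_{N-k}=\bar c_k ,
\]
with $c_0=1/\eps$ and $c_k=p_k/\eps$. We use the Lebesgue measures
$\di p=|\di p_1\wedge\dots\wedge\di p_{N-1}|$ and
$\di c=|\di c_0\wedge\dots\wedge\di c_{N-1}|=\eps^{-N}\di p\,\di L$. For a finite list
$\bt$ of angles put
\[
D(\bt)=\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|,\qquad
r(\bt)=\Big|1-\prod_j(-e^{i\theta_j})\Big| .
\]
Adding two Vandermonde determinants shows that
\begin{equation}\label{interp}
\text{evaluation at }\bt\in\T^N,\text{ as a map }\cV\to\R^N,\text{ has Jacobian }D(\bt)\,r(\bt).
\end{equation}

Let $\cV_+$ consist of those $\Delta\in\cV$ with $c_0>0$ that take values of alternating
sign and modulus greater than $2$ at $N$ points of a period. Counting zeros, one sees
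that $\{|\Delta|\le2\}$ is then a union of $N$ disjoint \emph{bands}
$B_j=[\theta_j^-,\theta_j^+]$. Each contains one zero $\zeta_j$ of $\Delta$. We number
them cyclically and call $G_j$ the \emph{gap} between $B_j$ and $B_{j+1}$. The zeros of
\eqref{char} are the left edges $\bt^-$ and the right edges $\bt^+$.

The next two propositions are proved in the appendices.

\begin{proposition}\label{prop:law}
The image of $\di\vol$ under $\alpha\mapsto\Delta$ is the measure $2\pi J\,\di p\,\di L$ on
$\cV_+$, where
\begin{equation}\label{J}
J=\int_{G_1\times\dots\times G_{N-1}}\frac{D(\xi_1,\dots,\xi_{N-1})}{\prod_j|y(e^{i\xi_j})|}\,\di\xi
=\Big|\det\Big(\int_{G_j}\frac{z^{k-1}\di z}{y}\Big)_{j,k=1}^{N-1}\Big| .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:theta}
For $\Delta\in\cV_+$, the quantity $\Theta=J\sqrt{D(\bt^-)D(\bt^+)}$ satisfies
\[
\Theta\le\prod_{k=1}^N\Big(\sqrt\pi+\sqrt{1+\ln(2\pi/|B_k|)}\Big)^2 .
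\]
\end{proposition}

\begin{lemma}\label{lem:bounds}
On $\cV_+$ we have, with an absolute constant $C$,
\begin{equation}\label{crude}
r(\bt^-)=r(\bt^+)\ge2^{-N}\eps,\qquad\Theta\le C^N(N+L)^N .
\end{equation}
If $(L/N,\mu_N)\to(\ell,\nu)$ along a sequence of spectra with $N\to\infty$, then
$(\ell,\nu)$ is admissible and
\begin{equation}\label{sharp}
\limsup\frac1N\ln\frac{\Theta}{N^N}\le\int\ln\gamma\,\di\nu .
\end{equation}
\end{lemma}

\begin{proof}
At a band edge $|P|=2\eps$. Hence
\begin{equation}\label{width}
2\eps\le|B_k|\prod_{l\ne k}|e^{i\theta_k^-}-e^{i\zeta_l}|\le2^{N-1}|B_k| ,
\end{equation}
and Proposition~\ref{prop:theta} gives the bound on $\Theta$ in \eqref{crude}. Since
$P(0)=\det\cE=1$, the positive numbers $\sum(\zeta_j-\theta_j^-)$ and
$\sum(\theta_j^+-\zeta_j)$ agree modulo $2\pi$. Their sum is $W=\sum|B_j|<2\pi$, so both
equal $W/2$. Thus $r(\bt^\pm)=2\sin(W/4)\ge W/\pi\ge2^{-N}\eps$.

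For $z\in\D$ the matrices $A_j$ do not decrease the form $|x_2|^2-|x_1|^2$. So $T$ has an
eigenvalue $\Lambda(z)$ of modulus at least $1$, and the other has modulus at most
$|z|^N$. By \eqref{char}, $|\det(z-\cE)|\ge\eps^2(1-|z|^N)^2$, which gives $\gamma(z)\ge0$ in
the limit.

The points $\theta_j^-$, $\zeta_j$ and $\theta_j^+$ interlace, so all three empirical
measures tend to $\nu$. Fix $\delta>0$. By \eqref{width} and \eqref{gdelta}, for large $N$
and all $k$, the $k$-th factor in Proposition~\ref{prop:theta} is at most
$N\gamma_\delta(e^{i\theta_k^-})$. The left-hand side of \eqref{sharp} is therefore at most
$\int\ln\gamma_\delta\,\di\nu$. Now let $\delta\downarrow0$.
\end{proof}

The $2N$ eigenvalues depend on only $N$ parameters, so they have no joint density. The
following inequality takes its place.

\begin{proposition}\label{prop:CS}
The laws of $\bt^-$ and $\bt^+$ are absolutely continuous. For symmetric Borel functions
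$F_\pm\ge0$ on $\T^N$, with $r=r(\bt^\pm)$,
\[
\int F_-(\bt^-)F_+(\bt^+)\,\frac r\Theta\,\di\vol\le\frac{(2\pi)^{N+1}}{N!}\,
\|F_-\|_{L^2(m^N)}\|F_+\|_{L^2(m^N)} .
\]
\end{proposition}

\begin{proof}
At the left edges $\Delta$ takes the values $\pm2$ alternately, and $r\ne0$. By
\eqref{interp} and the condition $c_0>0$, the set $\bt^-$ determines $\Delta$. The same
holds for $\bt^+$. Differentiating the equations $|\Delta(\theta_j^\pm)|=2$, we see that
the measure of Proposition~\ref{prop:law} equals $M_\pm\di\bt^\pm$, where
\[
M_\pm=2\pi J\,\eps^N\,\frac{\prod_j|\Delta'(\theta_j^\pm)|}{D(\bt^\pm)\,r}.
\]
At an edge, the derivative of the polynomial \eqref{char} has modulus $4\eps^2|\Delta'|$.
The product of these $2N$ moduli is $(D(\bt^-)D(\bt^+)R)^2$, with
$R=\prod_{j,k}|e^{i\theta_j^-}-e^{i\theta_k^+}|$. Hence
\[
\sqrt{M_-M_+}=\frac{2\pi\Theta}{r}\cdot\frac{R}{(4\eps)^N}.
\]

We claim that $R\le(4\eps)^N$. Replacing $\Delta(\theta)$ by $\Delta(2\theta)$ doubles $N$,
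keeps $\eps$ and squares $R$, so we may assume that $N$ is even. Split the edges
according to the sign of $\Delta$, instead of into left and right. The corresponding
product $R'$ is the modulus of the resultant of $P\pm2\eps z^{N/2}$, so $R'=(4\eps)^N$.
Each band contributes the same factor to $R$ and $R'$. The four edges of two bands form
a cyclic quadrilateral. It contributes the product of two opposite sides to $R$, and
either the same product or the product of the diagonals to $R'$. Ptolemy's theorem
gives $R\le R'$.

Thus $r/\Theta\le2\pi/\sqrt{M_-M_+}$. The Cauchy--Schwarz inequality concludes the proof,
because $\int F_\pm^2M_\pm^{-1}\di\vol\le(2\pi)^N\|F_\pm\|^2/N!$.
\end{proof}

In particular, changing $V$ on a null set does not change \eqref{GGE}.

\section{Proof of Theorem~\ref{thm1}}\label{sec:p1}

Let $X_N=(L/N,\mu_N)$, and write $Z_N[\,\cdot\,]$ for the partition function restricted
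to an event. We prove the two bounds
\begin{gather}
\limsup\frac1N\ln Z_N[X_N\in\mathcal C]\le\sup_{\mathcal C}\Psi_V
\qquad\text{for closed }\mathcal C\subset\mathcal X,\label{upper}\\
\liminf\frac1N\ln Z_N\ge S(V).\label{lower}
\end{gather}
Since $\Psi_V$ has compact superlevel sets, they imply that $F_{AL}=-S(V)$ and that $X_N$
converges in probability to the unique maximizer. Proposition~\ref{prop:var} then gives
the theorem.

\paragraph{The upper bound.}
This part uses only (i) or (ii). Adding a constant to $V$, we may assume that
$\int w\,\di m=1$. Consider an event $\mathcal S$ on which $L\le L_1$ and
$\bt^\pm\in A^\pm$, for symmetric sets $A^\pm\subset\T^N$. Put
\[
g=\min(1/r,\,2^Ne^{L_1}),\qquad Y(A)=\int_A g\prod_jw(\theta_j)\,\di m^N .
\]
By \eqref{crude}, $g=1/r$ on $\mathcal S$. Proposition~\ref{prop:CS}, with
$F_\pm^2=\mathbf 1_{A^\pm}\,g\prod_j w(\theta_j)$, gives
\begin{equation}\label{master}
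Z_N[\mathcal S]\le\frac{(2\pi)^{N+1}}{N!}\,\sup_{\mathcal S}\big(e^{-2\beta L}\Theta\big)\sqrt{Y(A^-)Y(A^+)} .
\end{equation}
The function $g$ depends only on $\sum\theta_j$. As a function of that variable it satisfies
\begin{equation}\label{gnorm}
\|g\|_1\le C(N+L_1),\qquad\|g\|_\infty\le2^Ne^{L_1}.
\end{equation}
In case (i), Young's inequality shows that some convolution power $w^{*k}$ is bounded.
Integrating $g\prod_{j\le k}w(\theta_j)$ over $\theta_1,\dots,\theta_k$ then gives at most
$\|g\|_1\|w^{*k}\|_\infty$.

We first control large $L$. On the event $j\le L<j+1$, we have $Y(\T^N)\le C(N+j)$ in
case (i) when $N\ge k$, and $Y(\T^N)\le2^Ne^{j+1}$ in case (ii). By \eqref{crude} and
\eqref{master},
\[
Z_N[j\le L<j+1]\le C^N(1+j/N)^{N+1}e^{-\kappa j}\le C_1^Ne^{-\kappa j/2},
\]
where $\kappa=2\beta$ in case (i) and $\kappa=2\beta-1>0$ in case (ii). So $Z_N<\infty$
for large $N$, and it suffices to prove \eqref{upper} for compact sets. By a covering
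argument, it is enough to show for each $(\ell,\nu)$ that
\begin{equation}\label{local}
\inf_{\mathcal U}\limsup\frac1N\ln Z_N[X_N\in\mathcal U]\le\Psi_V(\ell,\nu),
\end{equation}
where $\mathcal U$ runs over the neighbourhoods of $(\ell,\nu)$.

We may take $L_1=(\ell+1)N$. By interlacing, for large $N$ the empirical measures of
$\bt^\pm$ lie in a closed neighbourhood $\mathcal U'$ of $\nu$ that shrinks with
$\mathcal U$. This remains true after deleting a fixed number of points. Let $\Pi_n$ be
the probability that $n$ independent samples from $w$ have their empirical measure in
$\mathcal U'$. Sanov's theorem \cite[Theorem 6.2.10]{DZ} states that
$\limsup n^{-1}\ln\Pi_n\le-\inf_{\mathcal U'}K(\cdot|w)$. This bound tends to $-K(\nu|w)$
as $\mathcal U'$ shrinks.

In case (i) we have $Y(A^\pm)\le CN\,\Pi_{N-k}$. Then \eqref{local} follows from
\eqref{master}, Lemma~\ref{lem:bounds} and Stirling's formula.

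In case (ii), fix $M$ and split the event. If both $\bt^-$ and $\bt^+$ contain a point
where $w\le M$, we integrate over that point first. This gives
$Y(A^\pm)\le NM\|g\|_1\Pi_{N-1}$, and we conclude as before. Otherwise one of the two
sets lies entirely in $\{w>M\}$. By \eqref{crude}, \eqref{master} and the second bound in
\eqref{gnorm}, this part contributes at most
\[
C^N\Big(\int_{w>M}w\,\di m\Big)^{N/2},
\]
with $C$ independent of $M$. Letting $M\to\infty$ after $N\to\infty$ proves \eqref{local}.

\paragraph{The lower bound for continuous potentials.}
We use the following result \cite[Theorems 1.4 and 1.5 of the arXiv version]{MM}. For
even $N$, let $\cE'$ be the $N\times N$ periodic CMV matrix. If $V$ is continuous and
$\Tr V(\cE)$ is replaced by $2\Tr V(\cE')$ in \eqref{GGE}, then the empirical measure of
$\cE'$ converges to $\nu^V:=\partial_\beta(\beta\mu^\beta_{HT})$.

Let $Z_N'$ be the corresponding partition function. Differentiating along $tV$ and using
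bounded convergence, we get
\[
\frac1N\ln Z_N'(V)\longrightarrow\ln\frac\pi\beta-2\int_0^1\!\!\int V\,\di\nu^{tV}\di t .
\]
The right-hand side equals $S(V)$. Indeed $S(0)=\ln(\pi/\beta)$, and by
Proposition~\ref{prop:var} the convex function $t\mapsto S(tV)$ has the subgradient
$-2\int V\di\nu^{tV}$.

Traces of powers of CMV matrices are sums of bounded local terms. By polynomial
approximation, $\Tr V(\cE)=2\Tr V(\cE')+o(N)$ uniformly in $\alpha$. This holds for odd $N$
too, if $\cE'$ is built from $\alpha_1,\dots,\alpha_{N-1}$. Thus $N^{-1}\ln Z_N(V)\to S(V)$.

\paragraph{The lower bound in general.}
Suppose first that $V$ is bounded from below. Its Fej\'er means $V_k$ have the same lower
bound and tend to $V$ a.e.\ and in $L^1$. Choose $s>0$ with $e^{4sV}\in L^1$, and put
$W_k=(1+s)V_k-sV$. H\"older's inequality gives
\[
Z_N(V_k)^{1+s}\le Z_N(W_k)\,Z_N(V)^s .
\]
Since $e^{-2W_k}\le Ce^{2sV}\in L^2$, the bound \eqref{upper} applies to $W_k$. Hence
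\[
s\liminf\frac1N\ln Z_N(V)\ge(1+s)S(V_k)-S(W_k).
\]
By dominated convergence $e^{-2W_k}\to w$ in $L^1$, so $\limsup S(W_k)\le S(V)$. The
maximizer $\nu$ of $\Psi_V$ has a bounded density, by \eqref{EL} and \eqref{dress}. So
$S(V_k)\ge S(V)-2\int(V_k-V)\di\nu\to S(V)$, and \eqref{lower} follows.

For general $V$ put $V^M=\max(V,-M)$, so that $Z_N(V)\ge Z_N(V^M)$. Let $(\ell,\nu)$
maximize $\Psi_V$, and set
\[
b_M=\nu\{V\ge-M\},\qquad\nu_M=\frac{\mathbf 1_{\{V\ge-M\}}\,\nu}{b_M},\qquad
\ell_M=\frac{\ell+(1-b_M)\ln2}{b_M}.
\]
Then $\ell_M+U\nu_M\ge\gamma/b_M\ge\gamma$. Therefore
\[
S(V^M)\ge\ln(2\pi e)-2\beta\ell_M+\int\ln\frac{\gamma w}{\nu}\,\di\nu_M\longrightarrow S(V)
\qquad(M\to\infty).
\]
This proves \eqref{lower} and the theorem. \qed

\section{Proof of Theorem~\ref{thm2}}\label{sec:p2}

Let $(\nu_N)$ be any sequence in $\mathcal M(\T)$, and fix a metric for weak convergence.
We construct $f=e^{-V}\ge1$ such that the distance from $\mu_N$ to $\nu_N$ tends to zero
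in probability. A constant sequence gives the first assertion, and an alternating one
gives the last. In this section we write $F_f(\bt)=\prod_jf(\theta_j)$ and
\[
Z_n(f)=\int F_f(\bt^-)F_f(\bt^+)\,\eps^{2\beta}\di\vol
\]
for the lattice of period $n$.

For fixed $n\ge2$ and $0<b\le1/2$, the bounds \eqref{crude} give
$\eps^{2\beta}\Theta\le Cr^b$ for all $\beta\ge b$. So Proposition~\ref{prop:CS} implies
\begin{equation}\label{fixedN}
\int F_-(\bt^-)F_+(\bt^+)\,\eps^{2\beta}\di\vol\le C_{n,b}\|F_-\|_b\|F_+\|_b,\qquad
\|F\|_b^2=\int F^2r^{b-1}\di m^n .
\end{equation}
The weight $r^{b-1}$ is integrable in each single variable, and the integral does not
depend on the other variables.

\paragraph{The peaks.}
For each $N\ge2$ choose distinct points $x_1,\dots,x_N$ such that:
\begin{itemize}
\item[(a)] their empirical measure is at distance $o(1)$ from $\nu_N$;
\item[(b)] $r(x_1,\dots,x_N)=0$;
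\item[(c)] $r\ne0$ on every nonempty list of at most $N$ of these points, repetitions
allowed, other than the permutations of $(x_1,\dots,x_N)$.
\end{itemize}
Starting from (a), we obtain (b) by a common rotation through at most $\pi/N$. Condition
(c) and distinctness remove only a null set from the torus defined by (b).

Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
\[
h_\delta(\theta)=\delta^{-1/2}\sum_{j=1}^N\chi\big((\theta-x_j)/\delta\big).
\]
For small $\delta$ the supports are disjoint and $\|h_\delta\|_2^2\le N$. Starting from
$f_1=1$, we define the bounded functions $f_N=f_{N-1}+\kappa h_\delta$. At each stage we
choose $\kappa=\kappa_N\in(0,1]$ first and $\delta=\delta_N\le1/N$ afterwards. We take
$b=1/N$. Constants may depend on $N$, the points $x_j$ and $f_{N-1}$, but not on
$\kappa$, on small $\delta$, or on $\beta\ge1/N$.

\paragraph{Shorter periods are hardly affected.}
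Let $2\le n<N$. Expand $F_{f_N}-F_{f_{N-1}}$ on $\T^n$ as a sum of products, each containing
at least one factor $\kappa h_\delta$. If a product contains a factor $f_{N-1}$, we
integrate $r^{b-1}$ in that variable first. If it does not, then $r$ is bounded from
below on its support, by (c). In both cases its norm $\|\cdot\|_b$ is at most $C\kappa$.
By \eqref{fixedN}, $Z_n(f_N)-Z_n(f_{N-1})\le C\kappa$.

Given $\eta'>0$, we can therefore fix $\kappa$ so that $\kappa\sqrt N\le2^{-N}\eta'$ and, for
all small $\delta$,
\begin{equation}\label{small}
0\le Z_n(f_N)-Z_n(f_{N-1})\le2^{-N}\qquad(2\le n<N,\ \beta\ge1/N).
\end{equation}

\paragraph{Period $N$ concentrates on the peaks.}
Call a configuration in $\T^N$ \emph{good} if it has one point in each arc
$[x_j-2\delta,x_j+2\delta]$. Let $\mathcal B_N$ be the event that neither $\bt^-$ nor $\bt^+$
is good. By (c), the preceding argument bounds the norm $\|\cdot\|_b$ of the restriction
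of $F_{f_N}$ to configurations that are not good. So $\mathcal B_N$ contributes at most a
constant $C_N$ to $Z_N(f_N)$, for all small $\delta$ and $\beta\ge1/N$.

For a lower bound on $Z_N(f_N)$, consider the pairs $(P,\eps)$ such that $P$ has a zero on
$\T$ within $\delta/2$ of each $x_j$, and $\eps\le\delta/C$. If $C$ is large and $\delta$
small, then $|P|>2\eps$ on $\T$ at distance at least $\delta/2$ from the zeros. These pairs
thus form a set $\mathcal S_\delta\subset\cV_+$, on which every edge is within $\delta$ of
some $x_j$. By (b), the polynomials in question have $\di p$-measure at least
$\delta^{N-1}/C$. For $\beta\le1/2$ we have $\eps^{2\beta}\ge\eps$, so
Proposition~\ref{prop:law} gives
\[
Z_N(f_N)\ge\frac1C\,(\kappa\delta^{-1/2})^{2N}\,\delta^{N-1}\,\delta\,\inf_{\mathcal S_\delta}J
=\frac{\kappa^{2N}}C\inf_{\mathcal S_\delta}J .
\]
As $\delta\to0$ we have $|y|\to\prod_j|z-e^{ix_j}|$ uniformly on $\mathcal S_\delta$, and the
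limiting integral in \eqref{J} diverges. By Fatou's lemma,
$\inf_{\mathcal S_\delta}J\to\infty$. We fix $\delta$ so that
\begin{equation}\label{large}
Z_N(f_N)\ge e^{N^2}(C_N+1)\qquad(\beta\le1/2).
\end{equation}

\paragraph{Conclusion.}
The functions $f_N$ increase to a function $f$ with $\|f-1\|_2\le\eta'$. For small $\eta'$
this gives $\|f^2-1\|_1<\eta$. Set $V=-\ln f$ where $f<\infty$, and $V=0$ on the remaining
null set.

Fix $0<\beta\le1/2$. By \eqref{small} and monotone convergence, $Z_N(f)<\infty$ for every
$N\ge2$. If $N\ge1/\beta$, the later stages add at most $1$ to $Z_N$. Then \eqref{large}
gives $\mathbb P_N(\mathcal B_N)\le e^{-N^2}$ and $F_{AL}=-\infty$. Outside $\mathcal B_N$,
one of the two interlacing sets $\bt^\pm$ is good, so $\mu_N$ is at distance $o(1)$ from
$\nu_N$.

If all the $\nu_N$ equal one point mass, the $x_j$ can be chosen within $O(1/N)$ of that
point. The sum defining $f$ is then locally finite away from it, so $V$ is smooth there. \qed

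\section{Proof of Theorem~\ref{thm3}}\label{sec:p3}

By \eqref{char}, the weight in \eqref{GGE} is
\begin{equation}\label{FH}
\eps^{2\beta}\,|P(1)^2-4\eps^2|^{-a}=\eps^{2(\beta-a)}\,|\Delta(0)^2-4|^{-a}.
\end{equation}

\paragraph{Divergence.}
For $N\ge3$ choose a monic $P_0$ with $P_0(0)=1$ and $N$ simple zeros on $\T$, one of them
at $z=1$. For $P$ near $P_0$ and $\eps\le\eps_0$, we have $\Delta\in\cV_+$ and $J\ge1/C$.
Taking $s=P(1)$ as a coordinate in Proposition~\ref{prop:law}, we get
\[
Z_N\ge\frac1C\int_0^{\eps_0}\eps^{2\beta-1}\int_{-3\eps}^{3\eps}|s^2-4\eps^2|^{-a}\,\di s\,\di\eps .
\]
This is infinite if $a\ge1$ or $a\ge\beta+1/2$.

\paragraph{Solution of the Euler--Lagrange equation for $a\le1/2$.}
Let $v={}_2F_1(a,\beta;\beta+1-a;z)$. It is a positive multiple of
$\int_0^1t^{\beta-1}(1-t)^{-a}(1-zt)^{-a}\di t$, so $\Re v$ is bounded below by a positive
constant on $\overline\D\setminus\{1\}$. By the hypergeometric equation, the function
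$Y(\theta)=e^{i\beta\theta/2}v(e^{i\theta})$ solves
\[
Y''+a\cot(\theta/2)\,Y'+\tfrac14\beta(\beta-2a)\,Y=0,\qquad0<\theta<2\pi .
\]
The coefficients are real, so the Wronskian $2\Im(\bar YY')$ is a constant multiple of
$|1-z|^{-2a}$. This means that
\begin{equation}\label{nFH}
n_\beta:=\beta+2\Re\frac{zv'}v=\frac{e^{\lambda_\beta}}{|1-z|^{2a}|v|^2},\qquad
e^{\lambda_\beta}=\frac{\Gamma(\beta+1-a)^2}{\Gamma(\beta)\Gamma(\beta+1-2a)} .
\end{equation}
For $a<1/2$ the constant is obtained by letting $z\to1$ and using
\cite[Section 15.4(ii)]{DLMF}
\[
v(1)=\frac{\Gamma(\beta+1-a)\Gamma(1-2a)}{\Gamma(\beta+1-2a)\Gamma(1-a)},\qquad
v'(z)\sim\frac{\Gamma(\beta+1-a)\Gamma(2a)}{\Gamma(a)\Gamma(\beta)}(1-z)^{-2a},
\]
together with $2\cos(\pi a)\Gamma(2a)\Gamma(1-2a)=\Gamma(a)\Gamma(1-a)$. For $a=1/2$ it
follows by continuity in $a$. In that case \cite[15.8.10]{DLMF}
\begin{equation}\label{logv}
v=-\frac{\Gamma(\beta+\frac12)}{\sqrt\pi\,\Gamma(\beta)}
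\Big(\ln(1-z)+\psi(\beta)+\psi(\tfrac12)-2\psi(1)+O\big(|(1-z)\ln(1-z)|\big)\Big),
\end{equation}
and this expansion may be differentiated in $\beta$ and $z$.

For $a<1/2$ the function $\beta+2zv'/v$ belongs to the Hardy space $H^1$, so it is the
Herglotz transform of $n_\beta$. For $a=1/2$ it still has nonnegative real part in $\D$, by
continuity. Its Herglotz measure is $n_\beta$ plus a possible atom at $z=1$, and there is
no atom because $(1-z)v'/v\to0$.

In both cases it follows that $n_\beta$ has mass $\beta$ and $Un_\beta=-\ln|v|$. Its energy
$\int n_\beta\ln|v|\,\di m$ is finite, by the behaviour of $v$ at $1$. So \eqref{nFH} solves
\eqref{EL}, and Proposition~\ref{prop:var} identifies the maximum and the maximizer of
$\Psi_V$. For $a<1/2$, the bounds \eqref{upper} and \eqref{lower} now give the theorem.

For $a=1/2$, formulas \eqref{dress}, \eqref{nFH} and \eqref{logv} show that the maximizer
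satisfies
\begin{equation}\label{crit}
n_\beta\sim\frac{\pi}{|\theta|\ln^2|\theta|},\qquad
\gamma=\frac12\partial_\beta\ln n_\beta\sim\frac{\psi'(\beta)}{\big|\ln|\theta|\big|}\qquad(\theta\to0).
\end{equation}
By the Poisson formula, $\gamma(t)\to0$ as $t\uparrow1$ along the radius. Since
$|t-e^{i\phi}|\ge\sqrt t\,|1-e^{i\phi}|$ and $\gamma\ge0$, we conclude that $\gamma(1)=0$.

\paragraph{The range $1/2\le a<\min(1,\beta+1/2)$.}
For $a-\beta<b\le a$, let $Z_N^b$ and $\Psi^b$ refer to the potential $b\ln|z-1|$ and the
parameter $\beta-a+b$. By \eqref{FH}, the weight of $Z_N^b$ is
$\eps^{2(\beta-a)}|\Delta(0)^2-4|^{-b}$. On admissible pairs,
\begin{equation}\label{Psib}
\Psi^b=\Psi^{1/2}+(1-2b)\,\gamma(1).
\end{equation}
We have just found the unique maximizer $(\ell_*,\nu_*)$ of $\Psi^{1/2}$, whose parameter
is $\beta_*$. We show that it governs $Z_N=Z_N^a$ as well.

For the lower bound, apply \eqref{lower} to $\max(V,-M)$ and let $M\to\infty$. Since
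$\gamma(1)=0$ at $(\ell_*,\nu_*)$, monotone convergence and \eqref{Psib} give
\begin{equation}\label{lowFH}
\liminf\frac1N\ln Z_N^a\ge\Psi^a(\ell_*,\nu_*)=\max\Psi^{1/2}.
\end{equation}

For the upper bound, fix $b$ with $\max(0,a-\beta)<b<1/2$. We claim that
\begin{equation}\label{onesite}
\int_\D\rho_N^{2(\beta-a)-2}|\Delta(0)^2-4|^{-a}\di^2\alpha_N
\le C\int_\D\rho_N^{2(\beta-a)-2}|\Delta(0)^2-4|^{-b}\di^2\alpha_N ,
\end{equation}
with $C$ independent of $N$ and $\alpha_1,\dots,\alpha_{N-1}$.

The point $X=(1,\Re\alpha_N,\Im\alpha_N)/\rho_N$ ranges over the hyperboloid model of the
hyperbolic plane, and $\Delta(0)=\mathbf u\cdot X$ for some $\mathbf u\in\R^3$. The measure
$\rho_N^{2(\beta-a)-2}\di^2\alpha_N$ is hyperbolic area times a power of $\rho_N$, and
$\rho_N$ varies by a bounded factor on each hyperbolic disc of radius $1$. Cover the
plane by such discs with bounded overlap, and move each one by a Lorentz transformation
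to the disc $\mathbb B$ centred at $(1,0,0)$. It then suffices to compare the unweighted
integrals over $\mathbb B$, uniformly in $\mathbf u$.

For small $|\mathbf u|$ both integrands are comparable to $1$. For the remaining
$\mathbf u$, note that the hyperboloid has positive Gaussian curvature in Euclidean
$\R^3$. So the critical points of a nonzero linear function on it are nondegenerate
extrema. By compactness, the image of area on $\mathbb B$ under $X\mapsto\mathbf u\cdot X$
has density at most $C/|\mathbf u|$. Since $1/2\le a<1$ and $b<1/2$,
\[
\int_{\mathbb B}|\Delta(0)^2-4|^{-a}\le\frac C{|\mathbf u|}\int_{|s|\le C|\mathbf u|}|s^2-4|^{-a}\di s
\le C|\mathbf u|^{-2b}\le C\int_{\mathbb B}|\Delta(0)^2-4|^{-b}.
\]
This proves \eqref{onesite}.

In particular $Z_N^a\le CZ_N^b<\infty$ for large $N$. Changing $\alpha_N$ changes each
moment of $\mu_N$ by $O(1/N)$. So for a closed set $\mathcal C\subset\mathcal M(\T)$ and a
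closed neighbourhood $\mathcal C'$ of it, \eqref{onesite} and \eqref{upper} give
\[
\limsup\frac1N\ln Z^a_N[\mu_N\in\mathcal C]\le\sup_{\ell\ge0,\ \nu\in\mathcal C'}\Psi^b(\ell,\nu).
\]
As $b\uparrow1/2$, the functions $\Psi^b$ decrease to $\Psi^{1/2}$ by \eqref{Psib}, and they
have compact superlevel sets. The right-hand side therefore tends to the maximum of
$\Psi^{1/2}$ over the same set. That maximum is strictly below $\max\Psi^{1/2}$ if
$\nu_*\notin\mathcal C'$.

With \eqref{lowFH}, this proves $F_{AL}=-\max\Psi^{1/2}$ and $\mu^\beta_{AL}=\nu_*$. The
formulas of the theorem follow from \eqref{dress}, \eqref{nFH} and \eqref{crit}, with
$(a,\beta)$ replaced by $(1/2,\beta_*)$. \qed

\appendix
\section{Proof of Proposition~\ref{prop:law}}

Let $\Phi_j=z\Phi_{j-1}-\bar\alpha_j\Phi^*_{j-1}$, $\Phi_0=1$, be the monic Szeg\H o
polynomials, so that $T(1,1)^{\mathsf T}=\eps^{-1}(\Phi_N,\Phi_N^*)^{\mathsf T}$.
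Parametrize the last coefficient by $(\phi,u)\in(-\pi,\pi)\times(0,\infty)$:
\[
1+\alpha_N=\frac{2\cos(\phi/2)}{1+u^2}\,e^{i\phi/2},\qquad u=\frac{\rho_N}{|1+\alpha_N|},\qquad
\frac{\di^2\alpha_N}{\rho_N^2}=\frac{\di\phi\,\di u}{u(1+u^2)} .
\]
Then $\Phi_N-\Phi_N^*=(1+\alpha_N)Q$, where $Q=z\Phi_{N-1}-e^{-i\phi}\Phi^*_{N-1}$.

By Verblunsky's theorem, the coefficients $(\alpha_1,\dots,\alpha_{N-1},e^{i\phi})$ are in
bijection with the probability measures $\sum_j\omega_j\delta_{z_j}$ having $N$ atoms on
the circle. The atoms $z_j=e^{i\xi_j}$ are the zeros of $Q$. The excluded value
$\phi=\pi$ corresponds to $r(\xi)=0$. The Jacobian, computed by Killip and Nenciu
\cite[Proposition 4.2 and (4.14)]{KN}, is
\[
\di\phi\prod_{j<N}\frac{\di^2\alpha_j}{\rho_j^2}
=2^{1-N}\,\di\xi\,\frac{\di\omega_1\cdots\di\omega_{N-1}}{\omega_1\cdots\omega_N}.
\]

At $z_j$, the vector $(1,1)^{\mathsf T}$ is an eigenvector of the unimodular matrix
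$e^{-iN\xi_j/2}T$. The eigenvalue $e^{-iN\xi_j/2}\Phi_N(z_j)/\eps$ is real, and we write it
as $\pm e^{t_j}$. The signs alternate, because the zeros of $\Phi_N$ lie in $\D$ and so the
argument of $e^{-iN\theta/2}\Phi_N(e^{i\theta})$ increases strictly. Thus
\begin{equation}\label{cosh}
\Delta(\xi_j)=\pm2\cosh t_j,\qquad\text{with alternating signs}.
\end{equation}
By \eqref{interp} and $c_0>0$, these values determine $\Delta$.

Put $\eps'=\eps/\rho_N=\|\Phi_{N-1}\|$. The recursion gives
$e^{t_j}=u|\Phi_{N-1}(z_j)|/\eps'$. Pairing $\Phi_{N-1}$ with the monic polynomial
$Q/(z-z_j)$ gives $\omega_j|\Phi_{N-1}(z_j)Q'(z_j)|=\eps'^2$. Hence
\[
e^{t_j}=\frac{u\,\eps'}{\omega_j|Q'(z_j)|}.
\]
For fixed $\xi$ this is a bijection from the variables $(\omega,u)$ onto $t\in\R^N$, and
$\di t=u^{-1}\di u\,\di\omega_1\cdots\di\omega_{N-1}/\prod_j\omega_j$. Therefore
\[
\di\vol=2^{1-N}\,\frac{\di\xi\,\di t}{1+u^2}.
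\]
From $\sum\omega_j=1$ and $\sum\omega_je^{2t_j}=u^2$ we obtain
\[
u^2=\frac{\sum_je^{t_j}/|Q'(z_j)|}{\sum_je^{-t_j}/|Q'(z_j)|}.
\]
The reflection $t\mapsto-t$ thus inverts $u$, and it leaves $\Delta$ unchanged. When
integrating functions of $\Delta$ we may therefore replace $1/(1+u^2)$ by $1/2$. Since
\eqref{cosh} is even in each $t_j$, the image of $\di\vol$ equals the image of
$\di\xi\,\di t$ restricted to $t\in(0,\infty)^N$. There $\Delta\in\cV_+$, and each gap
contains one point $\xi_j$.

Conversely, let $\Delta\in\cV_+$ and choose any $\xi_j\in G_j$. If $r(\xi)$ were zero, then
$\Delta-c_0z^{-N/2}\prod_j(z-z_j)$ would be an element of $\cV$ with vanishing top
coefficient. It would have at most $N-2$ zeros in a period, yet change sign $N$ times.
So $r(\xi)\ne0$, and every such pair $(\Delta,\xi)$ occurs.

We now change variables from $t$ to $c$ in \eqref{cosh} and integrate over $\xi$. The
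determinant in \eqref{interp} does not vanish on $\prod_jG_j$, so it keeps its sign in a
real basis of $\cV$. By multilinearity, the image measure is
\[
\Big|\det\frac{\partial I_j}{\partial c_k}\Big|\,\di c=|\di I_1\wedge\dots\wedge\di I_N|,\qquad
I_j=\int_{G_j}\operatorname{arccosh}\frac{|\Delta(\xi)|}2\,\di\xi .
\]
The dominant eigenvalue $\Lambda(z)$ of $T$, from the proof of Lemma~\ref{lem:bounds}, is
holomorphic and nonzero in $\D$, with $\Lambda(0)=1/\eps$. The function $\ln|\Lambda|$
extends continuously to $\T$, where it equals $\operatorname{arccosh}|\Delta/2|$ on the gaps
and $0$ on the bands. The mean value property gives $\sum_jI_j=2\pi L$.

So the image measure is $2\pi|\di L\wedge\di I_1\wedge\dots\wedge\di I_{N-1}|$. At fixed $L$
we have $\partial I_j/\partial p_k=\pm\int_{G_j}z^ky^{-1}\di\theta$, with a sign depending
only on $j$. This gives the determinant in \eqref{J}. Multilinearity turns it into the
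multiple integral, because the integrand has constant argument. \qed

\section{Proof of Proposition~\ref{prop:theta}}

The curve \eqref{char} has genus $g=N-1$. We realize it as two copies of the sphere cut
along the bands. For $j<N$, let $\mathsf a_j$ encircle $B_j$ on the first sheet, and let
$\mathsf b_j$ be the sum of the closed lifts of $G_j,\dots,G_{N-1}$. With suitable
orientations this is a canonical homology basis. Let $\tau$ be its period matrix and
$\Omega_{jk}=\oint_{\mathsf a_j}z^{k-1}\di z/y$. The matrix of $\mathsf b$-periods of the
same differentials is $\tau\Omega$, so
\begin{equation}\label{Jtau}
2^gJ=|\det\tau|\,|\det\Omega| .
\end{equation}

Thomae's formula \cite[Chapter III]{Fay} attaches a half-integer characteristic
$(\chi',\chi'')$ to each partition of the branch points into two sets of $g+1$ points.
For the partition into $\bt^-$ and $\bt^+$ it states that
\begin{equation}\label{thomae}
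\frac{|\det\Omega|}{(2\pi)^g}\sqrt{D(\bt^-)D(\bt^+)}=|\vartheta|^2,\qquad
\vartheta=\sum_{q\in\Z^g+\chi'}e^{\pi i\,q\cdot\tau q+2\pi i\,q\cdot\chi''}.
\end{equation}

We recall the classical electrostatic description of $\tau$; compare \cite{Widom}. For
$q\in\R^N$, let $\sigma_q$ be the signed measure of least energy on the bands with
$\sigma_q(B_k)=q_k$. Its potential $-U\sigma_q$ takes a constant value $u_k$ on each $B_k$.
Define the positive definite quadratic form
\[
H(q)=E(\sigma_q)+\Big(\sum_kq_k\Big)^2 .
\]
Let $H_0$ be its restriction to $\sum q_k=0$, in the coordinates $q_1,\dots,q_{N-1}$.

If $\sum q_k=0$, the potential is invariant under $z\mapsto1/\bar z$. The Cauchy transform
$C_q(z)=\int(z-\zeta)^{-1}\sigma_q(\di\zeta)$ then has opposite boundary values on the two
sides of each band, and $C_q\di z=\di U\sigma_q$ along the gaps. Also $C_q=O(z^{-2})$ at
infinity. Hence $(2\pi i)^{-1}C_q\di z$ is a holomorphic differential on the curve, with
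$\mathsf a_j$-period $q_j$ and $\mathsf b_j$-period $i(u_j-u_N)/\pi$. Since
$H_0(q)=\sum_{j<N}q_j(u_j-u_N)$, this shows that $\tau=iH_0/\pi$. By \eqref{Jtau} and
\eqref{thomae},
\[
\Theta=\det H_0\;|\vartheta|^2 .
\]

We bound both factors in terms of $H$. In the basis $e_1-e_N,\dots,e_{N-1}-e_N,e_N$, the
Schur complement formula gives
\[
\det H=\det H_0\cdot\min_{\sum q_k=1}H(q)\ge\det H_0 .
\]
Also $|\vartheta|\le\sum_qe^{-H(q)}$, where the sum is over a suitable translate of $\Z^N$.

Complete the squares to write $H(q)=\sum_kd_k(q_k+l_k)^2$, where $l_k$ is linear in
$q_{k+1},\dots,q_N$. Then $\det H=\prod_kd_k$ and $d_k\le H(e_k)$. Sum over
$q_1,q_2,\dots$ in turn, using $\sum_{n\in\Z}e^{-d(n+x)^2}\le1+\sqrt{\pi/d}$. This gives
\[
\Theta\le\prod_kd_k\Big(1+\sqrt{\pi/d_k}\Big)^2\le\prod_k\Big(\sqrt\pi+\sqrt{H(e_k)}\Big)^2 .
\]
Finally, the arc $B_k$ has capacity $\sin(|B_k|/4)\ge|B_k|/2\pi$. Using its equilibrium
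measure as a competitor, we get $H(e_k)\le1+\ln(2\pi/|B_k|)$. \qed

\end{document}
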